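# Stochastic Frank Wolfe Converges at Nearly Rate 1/T on Almost Every Constrained Nonconvex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The known convergence rate of Stochastic Frank Wolfe (SFW) on smooth nonconvex problems is $\mathcal O(T^{-1/2})$ after $T$ iterations. We prove a finer bound, governed by the set of objective values at nearly stationary points. For one horizon-free SFW method, the average expected Frank Wolfe gap is always $\mathcal O(T^{-1/2})$. It is $\mathcal O(\log T/T)$ for almost every linear perturbation of any smooth objective on any compact convex set. Without perturbation, analytic objectives have rate $\mathcal O(\log T/T)$ on polytopes and $\mathcal O(T^{-2/3})$ on semialgebraic sets. We obtain corresponding almost sure rates for SFW with any fixed momentum and predetermined learning rates, and show that the new exponents are sharp for these methods. With recursive momentum, $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ stochastic gradients suffice on almost every problem, compared with the known $\mathcal O(\epsilon^{-3})$.

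## 1 Introduction

### 1.1 Background

The Frank Wolfe algorithm (Frank & Wolfe, 1956) handles a convex constraint through one linear minimization per iteration. For nonconvex objectives, Lacoste-Julien (2016) proved that the Frank Wolfe gap falls below $\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations. Reddi et al. (2016) extended this to stochastic gradients. Variance reduction later lowered the number of gradients (Yurtsever et al., 2019; Zhang et al., 2020; Beznosikov et al., 2024), but not the number of iterations.

Our starting point is the paper *Stochastic Frank Wolfe for Constrained Nonconvex Optimization* (Anonymous, n.d.), which we call the source paper. It studies SFW and SFW with momentum (SFWM) under schedules that do not depend on the horizon. Its Theorem 3.4(ii) bounds the average gap by $\mathcal O(T^{-\min\{a,1-a\}})$ for the learning rate $(t+1)^{-a}$ and geometrically increasing batches.

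### 1.2 Motivation

**1. Is a rate near $1/T$ possible?** Theorem 3.4(iii) of the source paper states the rate $\mathcal O(1/T)$. Its proof needs the learning rates to be both summable and bounded away from zero, which cannot hold as $T\to\infty$. Its Lemma A.3 also fails for momentum $\beta>0$: with exact gradients, the initial estimation error is $-\beta\nabla f(\theta_0)$ rather than zero. The rate to improve is therefore $T^{-1/2}$. The faster rate in Table 1 requires quasar-convexity, under which every stationary point is a global minimizer.

Table 1: Previous bounds for reaching accuracy $\epsilon$ with $n$ components.

| Study | Objective | Iterations | Gradients |
|---|---|---|---|
| Reddi et al. (2016), SFW | nonconvex | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Yurtsever et al. (2019) | nonconvex | $\epsilon^{-2}$ | $\epsilon^{-3}$ or $n+\sqrt n\,\epsilon^{-2}$ |
| Source paper, Theorem 3.4(ii) | nonconvex | $\epsilon^{-2}$ | geometric batches |
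| Nandhan et al. (2026) | nonconvex | $\epsilon^{-2}$ | depends on estimator |
| Nandhan et al. (2026), objective error | quasar-convex | $\epsilon^{-1}$ | depends on estimator |

**2. How common are the slow problems?** Recent lower bounds show that known gradient complexities are optimal in the worst case. See Buzaglo & Kornowski (2026) for mini-batch SFW and Peng et al. (2026) for unconstrained finite sums. Such bounds choose a new problem for each accuracy. They leave open the rate on a fixed problem as $T\to\infty$, which is the question the source paper raises.

### 1.3 Contribution

**1. Faster convergence of SFW and SFWM (Section 3).** Let $N(\epsilon)$ be the number of intervals of length $\epsilon$ needed to cover the objective values of all points with gap at most $\epsilon$. Under the assumptions of the source paper, we bound the gap in terms of $N$. The classical rates correspond to $N(\epsilon)=\mathcal O(1/\epsilon)$. We prove that $N$ is bounded for almost every linear perturbation of every problem, and that it is small for broad classes of unperturbed problems.

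Table 2: Our rates, with the classical rates in the first row. Definability is explained in Section 2.2. (LR: learning rate.)

| Problem | Gradients (Corollary 3.1) | Average gap, LR $(t+1)^{-a}$ (Theorem 3.3) | Average gap, gap-dependent LR (Theorem 3.4) |
|---|---|---|---|
| Any | $\epsilon^{-3}$ | $T^{-\min\{a,1-a\}}$ (known) | $T^{-1/2}$ |
| Almost every perturbation of any problem | $\epsilon^{-2}\log\frac1\epsilon$ | $T^{-a}$ | $\log T/T$ |
| Definable $f$, polytope | $\epsilon^{-2}\log\frac1\epsilon$ | $T^{-a}$ | $\log T/T$ |
| Definable $f$ and $\Omega$ | $\epsilon^{-5/2}$ | $T^{-\min\{a,2(1-a)\}}$ | $T^{-2/3}$ |
| $C^\infty$ objective, polytope | $\epsilon^{-2-o(1)}$ | – | $T^{-1+o(1)}$ |
| $C^\infty$ objective, definable $\Omega$ | $\epsilon^{-5/2-o(1)}$ | – | $T^{-2/3+o(1)}$ |

These results hold from every starting point and allow saddle points and nonglobal minima. Their constants depend on the problem, and our explicit constant for random perturbations can be exponential in the dimension. We do not claim a better dimension-free worst-case rate.

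Several ideas come from earlier work.

- Covering near-critical values, and estimating them through Taylor polynomials, is due to Yomdin (1983).
- Inequalities between objective error and gradient size for definable functions are due to Kurdyka (1998), following Łojasiewicz. Tadić (2015) and Josz (2023) derive rates for unconstrained gradient methods from such inequalities. Those inequalities do not directly control the Frank Wolfe gap, which can be small at interior points where the gradient is large.
- Nondegeneracy under linear perturbations was studied by Spingarn & Rockafellar (1979) and Drusvyatskiy & Lewis (2011). Our proof uses the parametrization of Minty (1962). Averaging a complexity bound over perturbations follows Spielman & Teng (2004).

The algorithms themselves are known. Our contribution is their analysis.

**2. Application to adversarial attacks (Section 4).** The unperturbed results cover both applications in the source paper when the network has analytic activations.

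## 2 Preliminaries

We use the Euclidean norm on $\mathbb R^d$. Let $f=\frac1n\sum_{i=1}^nf_i$, and let $\Delta$ be an upper bound on $f(\theta_0)-\min_\Omega f$.

**Assumption 2.1.**

(A1) $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.

(A2) Each $f_i$ is continuously differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\Omega$, where $L>0$.

(A3) $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ on $\Omega$.

(A4) The batch $\mathcal S_t$ consists of $b_t$ independent uniform indices, drawn independently of the past. Its average gradient is $\nabla f_{\mathcal S_t}$.

All results remain valid if a batch is replaced by the full data set.

**Problem 2.1.** *Under Assumption 2.1, find $\theta\in\Omega$ with a small Frank Wolfe gap*
$$\mathcal G(\theta):=\max_{v\in\Omega}\langle\nabla f(\theta),\theta-v\rangle .$$

The gap is nonnegative and Lipschitz on $\Omega$, with constant $LD+\max_\Omega\|\nabla f\|$.

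### 2.1 Stochastic Frank Wolfe algorithm

**Algorithm 1.** Given $\theta_0\in\Omega$, repeat for $t=0,1,\dots$:

1. Form a gradient estimate $m_t$.
2. Choose $v_t\in\operatorname{argmin}_{v\in\Omega}\langle m_t,v\rangle$.
3. Set $\theta_{t+1}=\theta_t+\gamma_t(v_t-\theta_t)$, where $\gamma_t\in[0,1]$.

We consider three estimates.

- **SFWM:** $m_t=\beta m_{t-1}+(1-\beta)\nabla f_{\mathcal S_t}(\theta_t)$, with $m_{-1}=0$ and $\beta\in[0,1)$. The case $\beta=0$ is **SFW**.
- **Recursive momentum** (Cutkosky & Orabona, 2019; Zhang et al., 2020): $m_0=\nabla f_{\mathcal S_0}(\theta_0)$ and
$$m_t=\nabla f_{\mathcal S_t}(\theta_t)+(1-\gamma_{t-1})\big(m_{t-1}-\nabla f_{\mathcal S_t}(\theta_{t-1})\big).$$
- **SPIDER** (Yurtsever et al., 2019): $m_t=\nabla f(\theta_t)$ if $\lceil\sqrt n\rceil$ divides $t$. Otherwise $m_t=m_{t-1}+\nabla f_{\mathcal S_t}(\theta_t)-\nabla f_{\mathcal S_t}(\theta_{t-1})$, with $b_t=\lceil\sqrt n\rceil$.

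Throughout, $G_t:=\mathcal G(\theta_t)$, $F_t:=f(\theta_t)$ and $\delta_t:=D\|m_t-\nabla f(\theta_t)\|$.

### 2.2 Near-critical values

Let $N(\epsilon)$ be the least number of closed intervals of length $\epsilon$ that cover
$$\mathcal V(\epsilon):=\{f(\theta):\theta\in\Omega,\ \mathcal G(\theta)\le\epsilon\}.$$
For $s\in[0,1)$, a problem has **property $(\mathrm L_s)$** if there are a finite set $\mathcal C\subset\mathbb R$ and a constant $K\ge1$ such that
$$\operatorname{dist}(f(\theta),\mathcal C)\le K\,\mathcal G(\theta)^{1-s}\qquad(\theta\in\Omega).$$
This property implies $N(\epsilon)=\mathcal O(\epsilon^{-s})$ as $\epsilon\to0$.

The *perturbation by $c$* adds $\langle c,\cdot\rangle$ to every $f_i$. It leaves $L$, $D$ and $\sigma$ unchanged. We write $f_c$, $\mathcal G_c$ and $N_c$ for the perturbed quantities.

*Definable* means definable in one fixed o-minimal structure on the real field (van den Dries, 1998). For the objective, we require this of $f$ and $\nabla f$ restricted to $\Omega$. For example, $\Omega$ may be semialgebraic and $f$ real analytic near $\Omega$.

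## 3 Theoretical Main Results

Assumption 2.1 is in force throughout. The proofs are in Appendices B–F.

### 3.1 Size of the set of near-critical values

Let $P$ be an orthogonal projection of rank $k\ge1$ such that $f+\frac L2\|P\,\cdot\|^2$ is convex on $\Omega$. The choice $P=I$, $k=d$ is always allowed, so this is no additional assumption.

**Theorem 3.1 (Near-Critical Values).** *Every problem satisfies $N(\epsilon)\le2+LD^2/(2\epsilon)$. Moreover:*

(i) *For Lebesgue almost every $c\in\operatorname{range}P$, the perturbed problem has property $(\mathrm L_0)$. If $c$ is uniform on the centered ball of radius $\rho$ in $\operatorname{range}P$, then*
$$\mathbb E_c[N_c(\epsilon)]\le\mathcal N:=3\left(3+\frac{9LD}\rho\right)^k\qquad\text{for all }\epsilon>0 .$$

(ii) *If $f$ and $\Omega$ are definable, then $(\mathrm L_{1/2})$ holds.*

(iii) *If $f$ is definable and $\Omega$ is a polytope, then $(\mathrm L_0)$ holds.*

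(iv) *Let $f$ be $C^{p+1}$ near $\Omega$, with $p\ge1$. Then $N(\epsilon)=\mathcal O(\epsilon^{-1/2-d/p})$ if $\Omega$ is definable, and $N(\epsilon)=\mathcal O(\epsilon^{-d/p}\log(1/\epsilon))$ if $\Omega$ is a polytope.*

### 3.2 Convergence analysis using a constant learning rate

Define
$$H(\epsilon):=1+8\sum_{j=1}^{J}N(2^j\epsilon),\qquad J:=\max\{0,\lceil\log_2(\Delta/\epsilon)\rceil\}.$$
If $N$ is bounded, then $H(\epsilon)=\mathcal O(\log(1/\epsilon))$. If $N(\epsilon)=\mathcal O(\epsilon^{-s})$ with $s>0$, then $H(\epsilon)=\mathcal O(\epsilon^{-s})$.

**Theorem 3.2 (Constant Learning Rate).** *Run Algorithm 1 with any estimates and $\gamma_t=\gamma\in(0,1]$. If $\tau$ is independent and uniform on $\{0,\dots,T-1\}$, then for every $\epsilon>0$,*
$$\mathbb P(G_\tau>\epsilon)\le\frac{H(\epsilon)}{\gamma T}+\frac9\epsilon\left(\frac{LD^2\gamma}2+\frac1T\sum_{t=0}^{T-1}\mathbb E[\delta_t]\right).$$

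**Corollary 3.1.** *With $\gamma$ a sufficiently small multiple of $\epsilon$ and suitable batch sizes, $T=\mathcal O(H(\epsilon)/\epsilon)$ iterations give $\mathbb P(G_\tau\le\epsilon)\ge3/4$. The number of component gradients is*

- *$\mathcal O(H(\epsilon)\epsilon^{-3})$ for SFW and SFWM,*
- *$\mathcal O(H(\epsilon)\epsilon^{-2})$ for recursive momentum,*
- *$\mathcal O(n+\sqrt n\,H(\epsilon)\epsilon^{-1})$ for SPIDER.*

*The hidden constants depend only on $L,D,\sigma,\beta$ and $\|\nabla f(\theta_0)\|$.*

No gradient bound independent of $n$ can have an exponent below $2$, even for quadratics on an interval. Indeed, take $f_i(\theta)=\frac12(\theta-\xi_i)^2$ on $[-1,1]$ with $\xi_i=\pm\frac14$. A point with gap at most $\epsilon$ estimates the mean of the $\xi_i$ to within $2\epsilon$, which takes order $\epsilon^{-2}$ samples for large $n$.

### 3.3 Convergence analysis using a decaying learning rate

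The next theorem covers the algorithms of the source paper without modification. The schedules use no problem constant and no horizon.

**Theorem 3.3 (Decaying Learning Rate and Increasing Batch Size).** *Suppose that $(\mathrm L_s)$ holds. Let the deterministic sequence $\gamma_t\in(0,1]$ be nonincreasing with limit $0$, and let $(t+1)\gamma_t$ be nondecreasing and unbounded. Use either*

- *SFWM with any $\beta\in[0,1)$ and $b_t\ge\gamma_t^{-2}\log(t+2)$ for large $t$, or*
- *recursive momentum with $b_t\ge\gamma_t^{-1}\log(t+2)$ for large $t$.*

*Then the following hold almost surely, with constants that may depend on the trajectory.*

(i) *If $\gamma_t=(t+1)^{-a}$ with $a\in(0,1)$, and $r:=\min\{a,(1-a)/s\}$ (so $r=a$ for $s=0$), then*
$$\frac1T\sum_{t=0}^{T-1}G_t=\mathcal O(T^{-r}),\qquad G_T=\mathcal O\big(T^{-r(1-s)/2}\big).$$

(ii) *If $s=0$, then*
$$\frac1T\sum_{t=T}^{2T-1}G_t=\mathcal O(\gamma_T),\qquad G_T=\mathcal O(\sqrt{\gamma_T}).$$

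For example, use recursive momentum with $\gamma_t=(1+\log(t+1))/(t+1)$ and $b_t=t+1$. On almost every perturbation of every problem, the average in (ii) is $\mathcal O(\log T/T)$ after $\mathcal O(T^2)$ gradients.

Geometrically increasing batches satisfy the hypothesis. If SFWM eventually uses the full data set and breaks ties deterministically, there are only finitely many trajectories. The bounds then hold in expectation as well.

### 3.4 Convergence analysis using a gap-dependent learning rate

The best exponent $a$ in Theorem 3.3 depends on $s$. The step rule of Lacoste-Julien (2016) adapts to $s$ automatically, at the price of knowing an upper bound on $LD^2$. It also gives a nonasymptotic bound on the criterion used in the source paper.

**Theorem 3.4 (Gap-Dependent Learning Rate and Increasing Batch Size).** *Let $M\ge2LD^2$. Run SFW with*
$$\gamma_t=\min\{1,\langle m_t,\theta_t-v_t\rangle/M\},\qquad b_t\ge(t+1)^2 .$$
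*Put $B:=5\Delta+30D^2\sigma^2/M$. Then, for all integers $T\ge1$ and $J\ge0$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[G_t]\le\frac M{2^J}+\frac1T\left(B+24JD\sigma+36M\sum_{j=0}^{J-1}N(M2^{-j})\right).\tag{1}$$
*In particular:*

(i) *If $N(\epsilon)=\mathcal O(\epsilon^{-s})$, the left side is $\mathcal O(T^{-1/(1+s)})$ for $s>0$ and $\mathcal O(\log T/T)$ for $s=0$. In both cases, the expected number of iterates with gap above $\epsilon$ in the entire infinite run is $\mathcal O(\epsilon^{-1-s})$.*

(ii) *If the method is run on $f_c$, with $c$ random as in Theorem 3.1(i), then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal G_c(\theta_t)]\le\frac{M+B+5\rho D+(36M\mathcal N+24D\sigma)\lceil\log_2T\rceil}{T}.$$

The case $s=1$ always applies and recovers $\mathcal O(T^{-1/2})$ with dimension-free constants. The bound in (ii) is uniform over all problems with the given parameters.

### 3.5 Sharpness

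**Proposition 3.1.** *The following hold for SFW with exact gradients in dimension at most two.*

(i) *There is a quadratic on an interval such that, for all small perturbations and all learning rates, $G_t+G_{t+1}\ge\gamma_t/4$.*

(ii) *There is a quadratic on a rectangle such that, for all small perturbations, the step rule of Theorem 3.4 gives $\sum_{t<T}G_t\ge\frac M2\log(1+T/M)$.*

(iii) *For each integer $q\ge1$, there is a polynomial on a semialgebraic set with the following properties. The learning rate $(t+1)^{-a}$ gives $G_t\gtrsim t^{-(1-a)(2+2/q)}$. The step rule of Theorem 3.4 gives $\sum_{t<T}G_t\gtrsim T^{1/(3+2/q)}$.*

(iv) *There is a problem satisfying Assumption 2.1 on which the learning rate $(t+1)^{-a}$ gives an average gap of at least $T^{-(1-a)-o(1)}$ along a subsequence.*

Thus all exponents in the third column of Table 2 are sharp, as are $\log T/T$ and the exponent $2/3$ in the last column. By (iv), the exceptional null set in Theorem 3.1(i) cannot be removed. These lower bounds concern the stated methods, rather than all projection-free methods.

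## 4 Application to Adversarial Attacks

An $L_\infty$ or $L_1$ attack minimizes the negative loss over a polytope of admissible images. Suppose that the network is built from affine maps and analytic activations, such as tanh, softplus or GELU, and uses the cross-entropy loss. Then Theorem 3.1(iii) applies. A Frank Wolfe attack with any fixed momentum and learning rate $(t+1)^{-a}$ has average gap $\mathcal O(T^{-a})$ for every $a\in(0,1)$.

For training such a network in an $L_2$ ball, Theorem 3.1(ii) applies, and $a=2/3$ gives $\mathcal O(T^{-2/3})$. ReLU networks do not satisfy (A2) and are not covered.

## 5 Conclusions

We bounded the convergence of stochastic Frank Wolfe methods through the near-critical values of the objective. The rate $T^{-1/2}$ improves to $\log T/T$ for almost every linear perturbation of every problem, and to at least $T^{-2/3}$ for every definable problem. In the first case, recursive momentum attains the gradient exponent of mean estimation. The best dependence of the constants on the dimension remains open.

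## References

Anonymous. Stochastic Frank Wolfe for constrained nonconvex optimization. Manuscript under review, n.d.

A. Beznosikov, D. Dobre, and G. Gidel. Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features. *ICML*, 2024.

G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the AMS*, 2011.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

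A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Mathematical Programming*, 2023.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 1998.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

N. Nandhan, A. Khademi, and A. Silveti-Falls. Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

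S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton*, 2016.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.

J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 1979.

V. B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 2015.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 1983.

A. Yurtsever, S. Sra, and V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. *AISTATS*, 2020.

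## A Proposition and Lemmas

Proposition A.1 and Lemmas A.1 and A.3 use standard arguments. Lemma A.2 connects the iterates to $N$.

**Proposition A.1.** *For $\theta,\theta'\in\Omega$,*
$$f(\theta)-f(\theta')\le\mathcal G(\theta)+\tfrac L2\|P(\theta-\theta')\|^2 .$$

*Proof.* Convexity of $f+\frac L2\|P\,\cdot\|^2$ gives
$$f(\theta')\ge f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle-\tfrac L2\|P(\theta-\theta')\|^2.$$
The inner product is at least $-\mathcal G(\theta)$. □

**Lemma A.1.** *With $E_t:=\delta_t+LD^2\gamma_t/2$, we have $F_{t+1}\le F_t-\gamma_t(G_t-E_t)$.*

*Proof.* Let $v$ attain the maximum defining $G_t$. Since $\langle m_t,v_t-v\rangle\le0$,
$$\langle\nabla f(\theta_t),v_t-\theta_t\rangle\le-G_t+\langle\nabla f(\theta_t)-m_t,v_t-v\rangle\le-G_t+\delta_t .$$
Now apply $L$-smoothness. □

**Lemma A.2.** *Let $0<h\le\eta$. Suppose that $F_{t+1}-F_t\le a_t$, with $a_t\ge0$, for all $t$ in an interval of integers. Let $I$ be a set of times in that interval at which $G_t\le\eta$ and $F_{t+1}\le F_t-h$. Then*
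$$h|I|\le2\eta N(\eta)+\sum_ta_t .$$

*Proof.* The set $A=\mathcal V(\eta)+[-\eta,0]$ has measure at most $2\eta N(\eta)$. Let $\Psi(y)$ be the measure of $A\cap(-\infty,y]$. This function is nondecreasing and $1$-Lipschitz, so $\Psi(F_{t+1})-\Psi(F_t)\le a_t$ at every time.

For $t\in I$, the interval $[F_t-h,F_t]$ lies in $A$, so $\Psi(F_{t+1})-\Psi(F_t)\le-h$. Sum these inequalities and use $0\le\Psi\le2\eta N(\eta)$. □

**Lemma A.3.** (i) *For a constant learning rate $\gamma$, the following hold.*

- *SFWM with $b_t=b$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E[\delta_t]\le\frac{\beta D\|\nabla f(\theta_0)\|}{(1-\beta)T}+\frac{\beta LD^2\gamma}{1-\beta}+\frac{D\sigma}{\sqrt b}.$$
- *Recursive momentum with $b_0\ge\gamma^{-2}$ and $b_t\ge\gamma^{-1}$ satisfies $\mathbb E[\delta_t]\le\gamma D(\sigma+LD)$.*
- *SPIDER satisfies $\mathbb E[\delta_t]\le\gamma LD^2$.*

(ii) *Under the schedules of Theorem 3.3, $\delta_t=\mathcal O(\gamma_t)$ almost surely.*

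*Proof.* Write $e_t=m_t-\nabla f(\theta_t)$ and $\xi_t=\nabla f_{\mathcal S_t}(\theta_t)-\nabla f(\theta_t)$.

(i) For SFWM, $e_0=-\beta\nabla f(\theta_0)+(1-\beta)\xi_0$ and
$$\|e_t\|\le\beta\|e_{t-1}\|+\beta LD\gamma_{t-1}+(1-\beta)\|\xi_t\|.\tag{2}$$
Sum over $t$ and use $\mathbb E\|\xi_t\|\le\sigma/\sqrt b$.

For recursive momentum, $e_t=(1-\gamma_{t-1})e_{t-1}+\zeta_t$. Here $\zeta_t$ averages $b_t$ conditionally independent centered copies of
$$\gamma_{t-1}\nabla f_i(\theta_t)+(1-\gamma_{t-1})\big(\nabla f_i(\theta_t)-\nabla f_i(\theta_{t-1})\big).$$
Each has root mean square at most $\gamma_{t-1}(\sigma+LD)$. Hence
$$\mathbb E\|e_t\|^2\le(1-\gamma)\mathbb E\|e_{t-1}\|^2+\gamma^3(\sigma+LD)^2,$$
and induction gives $\mathbb E\|e_t\|^2\le\gamma^2(\sigma+LD)^2$.

For SPIDER, $e_t$ is a sum of fewer than $\lceil\sqrt n\rceil$ martingale differences. Each has second moment at most $(LD\gamma)^2/\lceil\sqrt n\rceil$.

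(ii) The component gradients are bounded on $\Omega$, and the schedule satisfies $1\le\gamma_{t-1}/\gamma_t\le1+1/t$.

For SFWM, Hoeffding's inequality in each coordinate and the Borel–Cantelli lemma give $\|\xi_t\|=\mathcal O(\sqrt{\log(t+2)/b_t})=\mathcal O(\gamma_t)$ almost surely. Dividing (2) by $\gamma_t$ shows that $\|e_t\|/\gamma_t$ is bounded.

For recursive momentum, unrolling writes $e_t$ as a sum of bounded martingale differences, one for each sampled index. The sum $V_t$ of their squared bounds satisfies
$$V_t\le(1-\gamma_{t-1})V_{t-1}+C\gamma_{t-1}^2/b_t.$$
Put $q_t=\gamma_t^2/\log(t+2)$. Since $q_{t-1}/q_t=1+\mathcal O(1/t)$ and $t\gamma_t\to\infty$, for large $t$ we have
$$V_t/q_t\le(1-\gamma_{t-1}/2)\,V_{t-1}/q_{t-1}+C'\gamma_{t-1}.$$
Thus $V_t=\mathcal O(q_t)$. Azuma's inequality in each coordinate and the Borel–Cantelli lemma give $\|e_t\|=\mathcal O(\gamma_t)$. □

## B Proof of Theorem 3.1

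By Proposition A.1, $\mathcal V(\epsilon)$ has diameter at most $\epsilon+LD^2/2$. This proves the first assertion.

### B.1 Linear perturbations

Identify $\operatorname{range}P$ with $\mathbb R^k$. Define
$$h(u):=\min\{f(\theta)+\tfrac L2\|u\|^2:\theta\in\Omega,\ P\theta=u\},$$
with $h=\infty$ outside $P\Omega$. This function is proper, closed and convex. Put
$$p(z):=\operatorname*{argmin}_u\big\{h(u)+\tfrac L2\|u-z\|^2\big\},\qquad\Phi(z):=2p(z)-z .$$
The proximal map $p$ is firmly nonexpansive, so $\Phi$ is $1$-Lipschitz. Neither map depends on $c$.

Suppose that $\mathcal G_c(\theta)\le\epsilon$. Set $u=P\theta$, $z=2u-c/L$ and $r=\sqrt{\epsilon/L}$. Convexity of $f+\frac L2\|P\,\cdot\|^2$ and the definition of the gap give
$$h(u')\ge h(u)+\langle Lu-c,u'-u\rangle-\epsilon\qquad\text{for all }u' .$$
Optimality of $p(z)$ gives $h(u)\ge h(p(z))+L\langle z-p(z),u-p(z)\rangle$. Take $u'=p(z)$, add the two inequalities, and use $Lu-c=L(z-u)$. This yields $L\|u-p(z)\|^2\le\epsilon$, that is,
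$$\|\Phi(z)-c/L\|\le2r.\tag{3}$$

**The expectation bound.** Choose a maximal family $\theta^1,\dots,\theta^m$ of points with $\mathcal G_c\le\epsilon$ whose projections are pairwise more than $r$ apart. By Proposition A.1, every value of $f_c$ on $\{\mathcal G_c\le\epsilon\}$ is within $3\epsilon/2$ of some $f_c(\theta^i)$. Hence $N_c(\epsilon)\le3m$. If $r\ge D$, then $m=1$ and we are done.

Otherwise, put $z_i=2P\theta^i-c/L$. The balls of radius $r$ about the $z_i$ are disjoint. They lie in the fixed ball $Z$ with center $2P\theta_0$ and radius $3D+\rho/L$. By (3), $\|\Phi-c/L\|\le3r$ on each of them. Writing $\omega_k$ for the volume of the unit ball, we obtain
$$m\,\omega_kr^k\le\int_Z\mathbf 1\{\|L\Phi(z)-c\|\le3Lr\}\,dz .$$
For fixed $z$, the indicator has expectation at most $(3Lr/\rho)^k$. Therefore
$$\mathbb E_c[N_c(\epsilon)]\le3\left(\frac{3D+\rho/L}{r}\right)^k\left(\frac{3Lr}\rho\right)^k=\mathcal N .$$

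**Property $(\mathrm L_0)$.** We use a consequence of Rademacher's theorem and the area formula (Evans & Gariepy, 1992). For a Lipschitz map $\mathbb R^k\to\mathbb R^k$, the image of the set where the derivative fails to exist or is singular has measure zero. Fix $c$ such that $c/L$ lies outside this image for $\Phi$.

All solutions of $\Phi(z)=c/L$ lie in the compact set $Z_c=2P\Omega-c/L$. They are isolated, so they form a finite set $\{z_i\}$. This set is nonempty, by (3) applied at a minimizer of $f_c$. Invertibility of the derivatives and compactness give $\mu>0$ with
$$\|\Phi(z)-c/L\|\ge\mu\min_i\|z-z_i\|\qquad(z\in Z_c).$$

Let $u_i=p(z_i)$, so that $z_i=2u_i-c/L$. Let $\theta^i$ attain the minimum defining $h(u_i)$. Since $Lu_i-c\in\partial h(u_i)$, the point $\theta^i$ minimizes $f_c+\frac L2\|P\,\cdot-u_i\|^2$ on $\Omega$. The quadratic term has zero gradient there, so $\mathcal G_c(\theta^i)=0$.

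For any $\theta\in\Omega$, apply (3) with $\epsilon=\mathcal G_c(\theta)$. It gives an index $i$ with $\|P\theta-u_i\|\le r/\mu$. Applying Proposition A.1 in both directions,
$$|f_c(\theta)-f_c(\theta^i)|\le\big(1+\tfrac1{2\mu^2}\big)\mathcal G_c(\theta).$$
This proves (i). □

### B.2 Definable objectives

We use the following facts (van den Dries, 1998, Chapters 3, 6 and 7).

- **Monotonicity.** A definable function of one variable is $C^1$, and constant or strictly monotone, on each of finitely many open intervals that cover its domain up to finitely many points. Its one-sided limits exist in $[-\infty,\infty]$. In a definable family, the number of pieces is uniformly bounded.
- **Curve selection.** A point in the closure of a definable set is the limit of a definable curve in that set.
- **Choice.** A definable family of nonempty sets has a definable selection.

By compactness, it suffices to prove the following for each $\theta^*\in\Omega$: the bound $|f-f(\theta^*)|\le K\mathcal G^{1-s}$ holds near $\theta^*$ for some $K$.

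Suppose that this fails. Then $(\theta^*,0)$ is in the closure of
$$\{(\theta,\lambda)\in\Omega\times(0,\infty):\ \mathcal G(\theta)<\lambda|f(\theta)-f(\theta^*)|^{1/(1-s)}\}.$$
Choose a definable curve $(\theta(u),\lambda(u))$ in this set that tends to $(\theta^*,0)$ as $u\downarrow0$. Put $y(u)=f(\theta(u))-f(\theta^*)$, which is nonzero and tends to $0$.

**Proof of (ii).** Here $s=1/2$, so $\mathcal G(\theta(u))=o(y(u)^2)$. By monotonicity, we may reparametrize so that $y(u)=u$ or $y(u)=-u$.

Each coordinate of $u\theta'(u)$ has a limit. That limit is zero, since otherwise integration would make $\theta(u)$ unbounded. Choose $u'=u\pm u^2$ with $y(u')=y(u)-u^2$. Then $\|\theta(u)-\theta(u')\|=o(u)$. Proposition A.1 gives $u^2\le\mathcal G(\theta(u))+o(u^2)=o(u^2)$, a contradiction.

**Proof of (iii).** Here $s=0$. Write $\Omega=\{\theta:\ell_j(\theta)\ge0\text{ for all }j\}$ with finitely many affine functions $\ell_j$. Put $g=\lambda|y|$. Then $\mathcal G(\theta(u))<g(u)$, $g=o(|y|)$, and $g'>0$ for small $u$.

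Let $I$ consist of the indices for which $\ell_j(\theta(u))/g(u)$ stays bounded. For all other indices this ratio tends to infinity. The affine space $\{\ell_j=0,\ j\in I\}$ contains $\theta^*$. Projecting $\theta(u)$ onto it moves the point by $\mathcal O(g)$. The projected curve $\tilde\theta$ therefore lies in $\Omega$ for small $u$, and
$$\mathcal G(\tilde\theta)=\mathcal O(g),\qquad\tilde y:=f(\tilde\theta)-f(\theta^*)=y+\mathcal O(g),\qquad l_j:=\ell_j(\tilde\theta)\ge g\quad(j\notin I).$$

For $j\notin I$, the ratio $(l_j'/l_j)/(g'/g)$ has a limit by definability. Since $\log g\to-\infty$, l'Hôpital's rule identifies it with $\lim\log l_j/\log g$. This limit lies in $[0,1]$, because $l_j$ is bounded and at least $g$. Consequently, both points
$$\tilde\theta\pm\frac g{2g'}\,\tilde\theta'$$
belong to $\Omega$ for small $u$. Testing the gap with them gives $\frac g{2g'}|\tilde y'|\le\mathcal G(\tilde\theta)=\mathcal O(g)$. Thus $|\tilde y'|=\mathcal O(g')$. Integrating from $0$ gives $|\tilde y|=\mathcal O(g)$, which contradicts $g=o(|y|)$. □

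### B.3 Objectives with higher smoothness

First consider polynomials $Q$ of degree at most $p$ whose coefficients lie in a fixed bounded box. Let $\mathcal G_Q$ and $N_Q$ be the associated gap and covering number. Constants below are uniform in $Q$ and in small $\epsilon$.

Let $X_{Q,\epsilon}\subset\Omega$ be a definable family. By choice, select $\theta(y)\in X_{Q,\epsilon}$ with $Q(\theta(y))=y$ for each $y\in Q(X_{Q,\epsilon})$. By monotonicity, this set of values splits into a bounded number of points and intervals on which $\theta$ is $C^1$ with monotone coordinates. For a polytope, we may also require each $\ell_j(\theta(y))$ to be monotone. It remains to bound the length of one such interval.

**Definable $\Omega$.** Take $X_{Q,\epsilon}=\{\mathcal G_Q\le\epsilon\}$. By Proposition A.1 for $Q$, values that differ by $2\epsilon$ correspond to points at distance at least $\sqrt\epsilon/C$. The curve has length at most $dD$ on the interval. Hence the interval has length $\mathcal O(\sqrt\epsilon)$, and $N_Q(\epsilon)=\mathcal O(\epsilon^{-1/2})$.

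**Polytopes.** Every point of $\Omega$ is within $\mathcal O(\epsilon)$ of a point of $\Omega$ whose slacks $\ell_j$ all lie in $\{0\}\cup[\epsilon,\infty)$. To see this, suppose that a slack lies in $(0,\epsilon)$, and move to the face on which it and all currently zero slacks vanish. For small $\epsilon$, this face is nonempty by compactness. It is at distance $\mathcal O(\epsilon)$, because the distance to a nonempty polyhedron is at most a constant times the largest constraint violation (Hoffman, 1952). Each move adds a zero slack, so the number of moves is bounded.

These moves change $Q$ and $\mathcal G_Q$ by $\mathcal O(\epsilon)$. We may therefore take $X_{Q,\epsilon}$ to be the set of points with such slacks and with $\mathcal G_Q\le C\epsilon$. On each interval, every slack is either identically zero or at least $\epsilon$.

Let $\kappa(y)$ be the maximum of $|\frac d{dy}\log\ell_j(\theta(y))|$ over the nonzero slacks. It is positive because $\Omega$ is bounded and $\theta'\ne0$. We have $\theta-\theta'/\kappa\in\Omega$ and $\langle\nabla Q(\theta),\theta'\rangle=1$. Hence $1\le C\epsilon\,\kappa(y)$. Integrating and using monotonicity of the slacks shows that the interval has length $\mathcal O(\epsilon\log(1/\epsilon))$. Thus $N_Q(\epsilon)=\mathcal O(\log(1/\epsilon))$.

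**From polynomials to $f$.** Cover $\Omega$ by $\mathcal O(\epsilon^{-d/p})$ balls of radius $\epsilon^{1/p}$ centered in $\Omega$. On each ball, the Taylor polynomial $Q$ of degree $p$ satisfies $|f-Q|+\|\nabla f-\nabla Q\|=\mathcal O(\epsilon)$, and its coefficients are uniformly bounded. The part of $\mathcal V(\epsilon)$ arising from this ball is within $\mathcal O(\epsilon)$ of $Q(\{\mathcal G_Q\le C\epsilon\})$. Summing the polynomial bounds over the balls proves (iv). □

## C Proofs of Theorem 3.2 and Corollary 3.1

Fix $\eta=2^j\epsilon$ with $1\le j\le J$, and consider the times $t<T$ with $\eta/2<G_t\le\eta$. At most $4\sum_tE_t/\eta$ of them have $E_t>\eta/4$. At the others, Lemma A.1 gives $F_{t+1}\le F_t-\gamma\eta/4$. Apply Lemma A.2 with $h=\gamma\eta/4$ and $a_t=\gamma E_t$. Together, these bounds give
$$\#\{t<T:\eta/2<G_t\le\eta\}\le\frac{8N(\eta)}\gamma+\frac8\eta\sum_{t<T}E_t .$$

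Summing Lemma A.1 gives $\sum_tG_t\le\Delta/\gamma+\sum_tE_t$. Since $2^J\epsilon\ge\max\{\Delta,\epsilon\}$, at most $1/\gamma+\sum_tE_t/\epsilon$ times have $G_t>2^J\epsilon$. Adding all levels,
$$\#\{t<T:G_t>\epsilon\}\le\frac{H(\epsilon)}\gamma+\frac9\epsilon\sum_{t<T}E_t .$$
Take expectations and divide by $T$ to obtain the theorem.

For the corollary, use $b=\lceil\gamma^{-2}\rceil$ for SFWM. For recursive momentum, use $b_0=\lceil\gamma^{-2}\rceil$ and $b_t=\lceil\gamma^{-1}\rceil$ afterwards. Take $T=\lceil8H(\epsilon)/\gamma\rceil$. By Lemma A.3(i), the probability in Theorem 3.2 is at most $1/8+\mathcal O(\gamma/\epsilon)$ for each of the three estimates. Choose $\gamma/\epsilon$ small and add up the batch sizes. □

## D Proof of Theorem 3.3

Put $\eta_t=(t+1)^{-r}$ in case (i) and $\eta_t=\gamma_t$ in case (ii). Fix a trajectory on which Lemma A.3(ii) holds, so that $E_t=\mathcal O(\eta_t)$. Set
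$$\epsilon_t=A\eta_t,\qquad w_t=K\epsilon_t^{1-s}.$$
For a sufficiently large constant $A$ and all large $t$,
$$E_t\le\epsilon_t/2,\qquad\epsilon_t\le1,\qquad(t+1)\gamma_t\epsilon_t^s\ge2K.\tag{4}$$
The last inequality follows from $rs\le1-a$ if $s>0$, and from $(t+1)\gamma_t\to\infty$ if $s=0$. Note also that $w_t$ is nonincreasing and $(t+1)w_t$ is nondecreasing. All times below are large.

**Step 1: $F_t$ converges to a point of $\mathcal C$.** Suppose that $\liminf F_t<\limsup F_t$. Choose a closed interval of positive length strictly between them and disjoint from $\mathcal C$. When $F_t$ lies in this interval, $(\mathrm L_s)$ bounds $G_t$ below by a positive constant, so $F_{t+1}<F_t$. Upward increments are at most $\gamma_tE_t\to0$. The sequence therefore cannot cross the interval upward infinitely often, a contradiction.

If the limit $F_\infty$ were outside $\mathcal C$, then $G_t$ would stay bounded away from zero. Lemma A.1 and $\sum_t\gamma_t=\infty$ would give $F_t\to-\infty$, which is impossible. Hence $x_t:=F_t-F_\infty$ tends to zero and satisfies $|x_t|\le KG_t^{1-s}$.

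**Step 2: $|x_t|=\mathcal O(w_t)$.** If $|x_t|>w_t$, then $G_t>\epsilon_t$, and so $x_{t+1}\le x_t-\gamma_tG_t/2$.

If $x_t<-w_t$ at some time, it follows that $x_{t+1}<x_t<-w_{t+1}$. By induction the sequence keeps decreasing, which contradicts $x_t\to0$. Thus $x_t\ge-w_t$.

If $x_t>w_t$, then $G_t=G_t^sG_t^{1-s}\ge\epsilon_t^sx_t/K$. By (4), $x_{t+1}\le\frac t{t+1}x_t$. If instead $x_t\le w_t$, then $x_{t+1}\le w_t+\gamma_tE_t\le2w_t$. In either case,
$$(t+2)x_{t+1}\le\max\{(t+1)x_t,\ 4(t+1)w_t\}.$$
Since $(t+1)w_t$ is positive and nondecreasing, induction gives $x_t\le Cw_t$.

**Step 3: averages.** Sum Lemma A.1 over $T\le t<2T$, where $\gamma_T/2\le\gamma_t\le\gamma_T$. By Step 2 and (4),
$$\frac1T\sum_{t=T}^{2T-1}G_t\le\frac{2(x_T-x_{2T})}{T\gamma_T}+\epsilon_T=\mathcal O(\epsilon_T).$$
This is the average bound in (ii). In case (i), summing over dyadic blocks gives $\sum_{t<T}G_t=\mathcal O(T^{1-r})$, because $r<1$.

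**Step 4: the last iterate.** Since $\mathcal G$ is Lipschitz, $|G_{t+1}-G_t|\le\Lambda\gamma_t$ for some $\Lambda>0$. Suppose that $G_T\ge2\epsilon_T$. Let $T'>T$ be the first index with $\sum_{t=T}^{T'-1}\gamma_t\ge G_T/(2\Lambda)$. Then $G_t\ge G_T/2\ge\epsilon_t$ for $T\le t<T'$. Lemma A.1 gives
$$\frac{G_T^2}{8\Lambda}\le x_T-x_{T'}=\mathcal O(w_T).$$
In all cases, $G_T=\mathcal O(\epsilon_T+\sqrt{w_T})=\mathcal O(\eta_T^{(1-s)/2})$. □

## E Proof of Theorem 3.4

Put $\hat G_t=\langle m_t,\theta_t-v_t\rangle\ge0$. Then $|\hat G_t-G_t|\le\delta_t$ and $\mathbb E[\delta_t^2]\le D^2\sigma^2/(t+1)^2$. Since $LD^2\gamma_t/2\le\hat G_t/4$, smoothness gives
$$F_{t+1}-F_t\le-\gamma_t\big(\tfrac34\hat G_t-\delta_t\big)\le\frac{\delta_t^2}{3M}.\tag{5}$$
The last inequality follows by maximizing $\frac xM(\delta_t-\frac34x)$ over $x\ge0$. If $\delta_t\le G_t/4$, then $\hat G_t\ge\frac34G_t$, and the first inequality in (5) gives
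$$F_t-F_{t+1}\ge\tfrac{15}{64}\,G_t\min\{1,G_t/M\}.\tag{6}$$

**Gaps above $M$.** By (5), the sum of all decreases of $F_t$ is at most $\Delta+\sum_t\delta_t^2/(3M)$. Suppose that $G_t>M$. If $\delta_t\le G_t/4$, then (6) gives $G_t\le5(F_t-F_{t+1})$. Otherwise $G_t\le16\delta_t^2/M$. Therefore
$$\mathbb E\sum_{t=0}^\infty G_t\mathbf 1\{G_t>M\}\le5\Delta+\Big(\frac53+16\Big)\frac{\pi^2}6\frac{D^2\sigma^2}M\le B.\tag{7}$$

**Gaps in $(\eta/2,\eta]$, where $\eta\le M$.** Put $t_0=\lfloor12D\sigma/\eta\rfloor$ and $R=\sum_{t\ge t_0}\delta_t^2$. Then $\mathbb E[R]\le2D^2\sigma^2/(t_0+1)$.

At most $64R/\eta^2$ times $t\ge t_0$ have $\delta_t>\eta/8$. At every other time $t\ge t_0$ with $\eta/2<G_t\le\eta$, inequality (6) gives a decrease of at least $h=\eta^2/(18M)$. By Lemma A.2 with $a_t=\delta_t^2/(3M)$, there are at most $36MN(\eta)/\eta+6R/\eta^2$ such times. Including the first $t_0$ iterations,
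$$\mathbb E\,\#\{t\ge0:\eta/2<G_t\le\eta\}\le\frac{36MN(\eta)}\eta+t_0+\frac{70\,\mathbb E[R]}{\eta^2}\le\frac{36MN(\eta)+24D\sigma}\eta.\tag{8}$$

**Conclusion.** Multiply (8) by $\eta=M2^{-j}$ and sum over $0\le j<J$. Add (7), and bound each remaining gap by $M2^{-J}$. This proves (1).

For the rates in (i), take $J=\lceil\log_2T/(1+s)\rceil$. For the count over the entire run, sum (8) over the levels $M2^{-j}>\epsilon$ and use (7).

For (ii), take $J=\lceil\log_2T\rceil$ and average (1) over $c$ using Theorem 3.1(i). The initial objective error of $f_c$ is at most $\Delta+\rho D$. □

## F Proof of Proposition 3.1

Write $S_t=\sum_{u<t}G_u$.

**(i)** Take $\Omega=[-1,1]$ and $f_c(\theta)=\theta^2/2+c\theta$ with $|c|\le1/2$. Break ties at an endpoint. Then $|v_t-\theta_t|\ge1/2$ and $G_t\ge|\theta_t+c|/2$. Hence
$$G_t+G_{t+1}\ge|\theta_{t+1}-\theta_t|/2\ge\gamma_t/4.$$

**(ii)** Take $\Omega=[-1,1]\times[0,1]$, $f(x,y)=x^2/2+y$, $\|c\|\le1/2$ and $\theta_0=(0,1)$. Here $M\ge10$ and $y_t/2\le G_t\le9/2$, so $\gamma_t=G_t/M\le1/2$. Also $y_{t+1}=(1-\gamma_t)y_t$, which gives $y_t\ge e^{-2S_t/M}$. It follows that
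$$e^{2S_{t+1}/M}\ge e^{2S_t/M}(1+2G_t/M)\ge e^{2S_t/M}+1/M.$$
Sum over $t$.

**A common construction for (iii) and (iv).** Let $\psi$ be Lipschitz, with $0\le\psi(x)\le x/8$ on $[0,1]$. Take
$$\Omega=\{(x,y):x^2/2\le y\le1\},\qquad f(x,y)=y-\frac{x^2}2+\int_0^x\psi,\qquad\theta_0=(1,\tfrac12).$$
For $x\in[0,1]$, the linear minimizer is $(p,p^2/2)$ with $p=x-\psi(x)$. Thus
$$x_{t+1}=x_t-\gamma_t\psi(x_t),\qquad G_t=y_t-\tfrac12x_t^2+\tfrac12\psi(x_t)^2\ge\tfrac12\psi(x_t)^2 .$$

**(iii)** Take $\psi(x)=x^{q+1}/8$. Then
$$x_{t+1}^{-q}=x_t^{-q}(1-\gamma_tx_t^q/8)^{-q}\le x_t^{-q}+C_q\gamma_t,$$
so $G_t\gtrsim(1+\sum_{u<t}\gamma_u)^{-(2+2/q)}$. This proves the first claim. For the gap-dependent rule, $\sum_{u<t}\gamma_u\le S_T/M$ when $t\le T$. Hence $S_T\gtrsim T(1+S_T)^{-(2+2/q)}$, which proves the second.

**(iv)** Put $\alpha_j=\exp(-2^{j^2})$ and
$$\psi(x)=\tfrac18\inf_{j\ge1}\big(|x-2^{-j}|+\alpha_j\big).$$
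This function is $\frac18$-Lipschitz, vanishes at $0$, and is positive on $(0,1]$. Hence $x_t\downarrow0$, $x_{t+1}\ge\frac78x_t$ and $\psi(x_{t+1})\ge\frac78\psi(x_t)$.

When $x_t\ge2^{-j}>x_{t+1}$, we have $\psi(x_t)\le(\psi(x_t)+\alpha_j)/8$, so $\psi(x_t)\le\alpha_j/7$. This forces $t\gtrsim2^{j^2}$.

Let $T_j$ be the first time with $x_t\le\frac78\,2^{-j}$. Then $4^j=T_j^{o(1)}$ and $x_{T_j}\ge\frac68\,2^{-j}$. Each later step in $x$ has length at most $\gamma_{T_j}2^{-j}/8$. Therefore at least $1/\gamma_{T_j}$ consecutive iterates have $x_t\in2^{-j}[\frac58,\frac78]$, where $\psi\ge2^{-j}/64$. The average gap at time $2T_j+2$ is thus at least a constant times
$$\frac{4^{-j}}{T_j\gamma_{T_j}}=T_j^{-(1-a)-o(1)}.\qquad\square$$
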